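# How Much Does Coverage Matter? The Exact Optimality Gap of Federated Learning with Heterogeneous Model Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning (FL), each client trains a reduced model, and each parameter is averaged over the clients that hold it. The known guarantee for this method leaves an optimality gap proportional to $R=N/\Gamma_{\min}$, where $N$ is the number of clients and $\Gamma_{\min}$ is the minimum coverage index. This bound has been read as a reason to avoid greedy pruning. We determine the true dependence on coverage. The worst-case coefficient of the gap is the value of a semidefinite program, and we evaluate it up to absolute constants in terms of $R$ and a new quantity, the *coverage width*. The coefficient is $\Theta(R)$ for unrestricted masks and $\Theta((\log R)^{1-1/w})$ when a fixed number $w\ge2$ of layers are pruned at separate ratios. For greedy pruning and other nested masks it is only $\Theta((\log\log R)^2)$. We also show that, when every client holds a constant fraction of the model, reassigning the masks can improve on the worst-case gradient error of greedy pruning by a factor of order $\log\log R$, and no more.

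## 1 Introduction

Federated learning trains one model on data held by many clients [2]. When some clients cannot afford the whole model, the server can send them pruned models or subnetworks [3–5]. Zhou, Lan, Venkataramani and Ding [1] analyzed these methods in a common framework. Suppose that the loss is $L$-smooth, that model reduction has relative error at most $\delta$, and that every parameter is held by at least $\Gamma_{\min}$ of the $N$ clients. Their bound on the mean squared gradient over $Q$ rounds consists of vanishing terms and the optimality gap
$$3\,\frac{N}{\Gamma_{\min}}\,L^2\delta^2\cdot\frac1Q\sum_q\mathbb E\|\theta_q\|^2. \tag{1}$$

Greedy pruning leaves the smallest weights to the few clients with full models, so it has the lowest possible $\Gamma_{\min}$. For this reason, [1] recommends spreading the local models over different regions of the global model.

An upper bound cannot settle such a comparison. We therefore ask two questions. *For which masks does low coverage actually amplify model reduction noise?* And *how much can any mask design gain over greedy pruning?*

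The answers depend on how the sets of clients covering different parameters overlap. We define the coverage width $w$ as the largest number of these sets of which none contains another. Greedy pruning has $w=1$. With $R=N/\Gamma_{\min}$, the worst-case coefficients for large $R$ are as follows, each with matching upper and lower bounds.

| Masks | Model reduction noise | Data heterogeneity |
|---|---|---|
| Nested, including greedy pruning | $\Theta((\log\log R)^2)$ | $\Theta(\log R)$ |
| Fixed width $w\ge2$ | $\Theta((\log R)^{1-1/w})$ | $\Theta(\log R)$ |
| Unrestricted | $\Theta(R)$ | $\Theta(R)$ |

Our main contribution is this characterization, which we prove uniformly in $w$ and $R$. The upper bounds hold for the unmodified algorithm, with nonconvex losses, stochastic local steps and adaptive masks. The lower bounds already hold for strongly convex losses and fixed masks. We then use the characterization to answer the second question.

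## 2 Background

**Standard Federated Learning.** The goal is to minimize $F=\frac1N\sum_{n=1}^NF_n$ over $\mathbb R^d$, where $F_n$ is the loss of client $n$. FedAvg [2] alternates $T$ local stochastic gradient steps with an average of the local models. For IID data, every $F_n$ equals $F$. We write $[N]=\{1,\dots,N\}$, and we call a function $L$-smooth if its gradient is $L$-Lipschitz.

**Chains and Width.** A family of sets is a *chain* if it is totally ordered by inclusion. Its *width* is the largest size of a subfamily in which no set contains another. By Dilworth's theorem [13], a finite family has width at most $w$ if and only if it can be partitioned into at most $w$ chains.

## 3 Related Work

**Convergence with Heterogeneous Local Models.** The closest work is [1], from which we take the algorithm, the noise assumption and the minimum coverage index. NeFL [6] adapts that analysis to nested scaled models. FIARSE [7] treats magnitude-based submodels with modified local steps and partial participation. Under a gradient version of the noise assumption, its gap carries a factor $N$. The analysis in [8] uses separate coverage counts for groups of clients, and our Lemma 1 starts from the same idea. The failure caused by uncovered parameters is studied in [9]. To our knowledge, no earlier work determines the worst-case dependence of the gap on coverage.

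**Bias of Submodel Training.** Shulgin and Richtárik [10] compute an irreducible bias of independent subnetwork training on quadratics. Demidovich et al. [11] and Deng, Qiao and Mahdavi [12] prove convergence for an objective averaged over masks. The latter also bound the residual error for random and rolling masks, under an aggregation rule that fills missing parameters with their old values. We study the original objective under arbitrary masks.

**Maximal Inequalities and Interpolation.** Our upper bound uses the chaining argument behind the Rademacher–Menshov inequality [14], in the metric entropy form used by Pisier [15]. The logarithmic kernel in our lower bound for nested masks adapts the classical Hilbert-matrix examples for that inequality and for triangular truncation [14, 16]. Expressing a worst case as a semidefinite program follows the performance estimation approach [17, 18], and we use the interpolation theorem of [18] to construct losses.

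## 4 Methodology

### 4.1 Problem Formulation

In round $q=0,\dots,Q-1$, the server chooses masks $m_{q,n}\in\{0,1\}^d$, which may be random and may depend on the past. Client $n$ computes
$$\theta_{q,n,0}=\theta_q\odot m_{q,n},\qquad \theta_{q,n,t+1}=\theta_{q,n,t}-\gamma\, g_{q,n,t}\odot m_{q,n}\quad(0\le t<T),$$
where $g_{q,n,t}$ is a stochastic gradient of $F_n$ at $\theta_{q,n,t}$. Let $\mathcal N_q^{(i)}=\{n:m_{q,n}^{(i)}=1\}$. For vectors $f=(f_1,\dots,f_N)$, define
$$(\mathcal Af)^{(i)}=\frac1{|\mathcal N_q^{(i)}|}\sum_{n\in\mathcal N_q^{(i)}}f_n^{(i)}.$$
The server sets $\theta_{q+1}=\mathcal A\big((\theta_{q,n,T})_n\big)$.

The **coverage pattern** of the round is the family $\mathcal C_q=\{\mathcal N_q^{(i)}:i\in[d]\}$, and its width is the **coverage width**. Common strategies have small width:

- Greedy magnitude pruning has width one. So do the nested subnetworks of [3, 4], and the rolling windows of [5], which share a starting point within each round.
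- Layer-wise magnitude pruning, with a separate ratio for each client and layer, has width at most the number of layers.
- The optimized designs in [1] use four regions and have width at most four.

### 4.2 Notations and Assumptions

Throughout, patterns have width at most $w$, and their sets have at least $\Gamma\ge1$ elements. Put
$$R=\frac N\Gamma,\qquad \bar w=\min\{w,R\},\qquad K=\bar w\Big(1+\ln\frac R{\bar w}\Big),\qquad
\Phi=\begin{cases}(1+\log_2K)^2,&w=1,\\ K^{1-1/w},&w\ge2.\end{cases}$$
Note that $1\le K\le R$.

**Assumption 1 (Smoothness).** $F$ is $L$-smooth and bounded below. The number $\ell\le L$ is such that $x\mapsto\nabla F(x)-cx$ is $\ell$-Lipschitz for some $c\in\mathbb R$.

One can always take $\ell=L$. If $F$ is $\mu$-strongly convex, one can take $\ell=(L-\mu)/2$, with $c=(L+\mu)/2$.

**Assumption 2 (Model Reduction Noise).** For all $q,n$, we have $\|\theta_q-\theta_q\odot m_{q,n}\|\le\delta\|\theta_q\|$.

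**Assumption 3 (Gradient Noise).** Conditionally on the past, the errors $g_{q,n,t}-\nabla F_n(\theta_{q,n,t})$ are independent across clients, have mean zero, and have mean squared norm at most $\sigma^2$.

**Assumption 4 (Data Heterogeneity).** For all $n,x$, we have $\|\nabla F_n(x)-\nabla F(x)\|\le\zeta$.

IID data give $\zeta=0$. For non-IID data, Assumption 4 replaces the requirement in [1] that every covering set supply an unbiased gradient. We do not assume bounded gradients.

### 4.3 Convergence Analysis

We first define the quantity that replaces $N/\Gamma_{\min}$. Give each set $C$ of a pattern $\mathcal C$ a weight $a_C\ge0$. Introduce an index $0$ for the global model, with the convention $\mathbf 1_C(0)=1$, and define
$$\rho_a(n,n')^2=\sum_{C\in\mathcal C}a_C\,|\mathbf 1_C(n)-\mathbf 1_C(n')|,\qquad 0\le n,n'\le N.$$
If $a_C$ is the squared norm of the parameters covered by exactly the clients in $C$, then $\rho_a$ is the distance between the corresponding models.

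A **configuration** consists of weights $a$ and vectors $e_0=0,e_1,\dots,e_N$ in an orthogonal sum $\bigoplus_CE_C$ of finite-dimensional Euclidean spaces, such that
$$\|e_n-e_{n'}\|\le\rho_a(n,n')\quad\text{for all }n,n'.$$
Its *radius* is $\max_n\rho_a(0,n)$. Its *value* is $\|\mathcal Ae\|^2$, where $(\mathcal Ae)_C=|C|^{-1}\sum_{n\in C}e_{n,C}$.

The **amplification factor** $\Lambda(\mathcal C)$ is the supremum of the value over configurations of radius at most one. This is a semidefinite program in the weights and the Gram matrices of $(e_{n,C})_n$. By scaling, a configuration of radius $r$ has value at most $\Lambda(\mathcal C)r^2$.

**Theorem 1 (Convergence).** *Let Assumptions 1–4 hold, and let $\Lambda(\mathcal C_q)\le\Lambda$ in every round. Put $\eta=\gamma T$ and $\Delta=F(\theta_0)-\inf F$, and suppose that $\varepsilon=2L\eta\sqrt K<1$. Define*
$$X^2=\frac1Q\sum_{q<Q}\mathbb E\|\nabla F(\theta_q)\|^2,\qquad B^2=\frac1Q\sum_{q<Q}\mathbb E\|\theta_q\|^2.$$
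*Then*
$$(1-\varepsilon)X\le\sqrt\Lambda\,\ell\delta B+\sqrt K\,\zeta+\Big(\frac{2\Delta}{\eta Q}+\frac{4L\eta\bar w\sigma^2}{\Gamma T}\Big)^{1/2}+\varepsilon(L\delta B+\zeta+\sigma).$$

For $\eta\asymp Q^{-1/2}$, both $\varepsilon$ and the expression under the last square root are $O(Q^{-1/2})$. For IID data, the gap (1) thus becomes $\Lambda\ell^2\delta^2B^2$. The next theorem determines the size of its coefficient.

**Theorem 2 (Size of the amplification factor).**

*(a) Every pattern satisfies $\Lambda(\mathcal C)\le\min\{K,144\,\Phi\}$. If $w=1$, then also $\sqrt{\Lambda(\mathcal C)}\le1+2\log_2K$.*

*(b) For all integers $w,\Gamma\ge1$ and $N\ge2\Gamma$, there is a pattern containing $[N]$, with width at most $w$ and minimum coverage index $\Gamma$, such that $\Lambda(\mathcal C)>\Phi/2000$.*

Actual runs attain the coefficient $\Lambda(\mathcal C)$ for every pattern in which some parameter is held by all clients.

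**Theorem 3 (Attainment of the gap).** *Fix $T\ge1$ and $0<\mu<L$, and put $\ell=(L-\mu)/2$. Let gradients be exact.*

*(a) Let $[N]\in\mathcal C$ and $0<\lambda<\Lambda(\mathcal C)$. For every sufficiently small $\delta>0$, there are fixed masks with pattern $\mathcal C$, a common $\mu$-strongly convex and $L$-smooth loss $F$, and a point $\theta_0$ with the following property. For every sufficiently small $\gamma$, Assumption 2 holds and*
$$\|\nabla F(\theta_q)\|^2\ge\lambda\ell^2\delta^2\|\theta_q\|^2\quad\text{for all }q.$$
*The iterates converge to a nonzero point, which attracts every initialization under these masks. If $\mathcal C$ is a chain, the masks coincide with greedy pruning of $\theta_q$ in every round. For the patterns of Theorem 2(b) and $\lambda=\Phi/2000$, every $\delta\in(0,1)$ is allowed.*

*(b) For all $w,\Gamma\ge1$, $N\ge2\Gamma$ and $\zeta>0$, there are quadratic losses and fixed masks satisfying the assumptions with $\delta=0$, for which $\|\nabla F(\theta_q)\|^2\ge K\zeta^2/256$ for all $q$ and all $\gamma$.*

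Finally, we compare mask designs at a given model $\theta$. For masks $m=(m_n)$ that cover every parameter, define
$$\operatorname{Gap}(\theta,m)=\sup_{h\ 1\text{-smooth}}\big\|\mathcal A\big((\nabla h(\theta\odot m_n))_n\big)-\nabla h(\theta)\big\|.$$
Adding a linear function to $h$ does not change this error. Hence $\operatorname{Gap}(\theta,m)$ is also the supremum of $\|\nabla h(\theta)\|$ over common 1-smooth losses for which a round with $T=1$ leaves $\theta$ fixed.

**Theorem 4 (Largest gain over greedy pruning).** *Let client $n$ hold exactly $k_n\ge\beta d$ parameters, where $\beta>0$, and let exactly $\Gamma\ge1$ clients have $k_n=d$. Let $m_n^{\rm gr}$ keep the $k_n$ entries of $\theta$ of largest magnitude, with ties broken in a common order. Put $K=1+\ln R$.*

*(a) For every $\theta$ and every design $m$ with these capacities,*
$$\operatorname{Gap}(\theta,m^{\rm gr})\le\frac{\min\{\sqrt K,\ 4+4\log_2K\}}{\beta}\,\operatorname{Gap}(\theta,m).$$

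*(b) For every $\beta<1$ and $N\ge4\Gamma$, there are $\theta$, capacities and a design $m$ such that*
$$\operatorname{Gap}(\theta,m^{\rm gr})\ge\frac{\ln\lfloor\log_2R\rfloor}{42}\,\operatorname{Gap}(\theta,m)>0.$$

**Proof outline.** The factor $N/\Gamma_{\min}$ comes from charging every client as if it held a least-covered parameter. When the width is small, few clients can do so. This reduces $R$ to $K$.

**Lemma 1.** *Let $\tau_n=\min\{|C|:n\in C\in\mathcal C\}$, with $\min\emptyset=\infty$. Then*
$$\|\mathcal Af\|^2\le\sum_n\frac{\|f_n\|^2}{\tau_n},\qquad \sum_n\frac1{\tau_n}\le K,\qquad \sum_n\frac1{\tau_n^2}\le\frac{2\bar w}\Gamma.$$
*If the $f_n$ take at most $M$ distinct values, then also $\|\mathcal Af\|\le\sqrt M\max_n\|f_n\|$.*

The reduction errors are also linked by smoothness, because clients with similar models have similar errors. The next lemma shows that the local models form a $w$-dimensional family. Chaining over this family reduces $K$ to $\Phi$.

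**Lemma 2.** *For any weights $a$, there are points $p_0=0,p_1,\dots,p_N\in\mathbb R^w$ with $\rho_a(n,n')^2=\|p_n-p_{n'}\|_1$.*

For the lower bounds, we use covering sets whose sizes double, so that each new group of clients controls half of an average. We turn the resulting configurations into losses by placing the errors in directions orthogonal to all local models.

**Lemma 3.** *Let finitely many pairs $(x_n,e_n)$ in $\mathbb R^d\times\mathbb R^d$ satisfy $\|e_n-e_{n'}\|\le\|x_n-x_{n'}\|$ and $\langle e_{n'},x_n-x_{n'}\rangle=0$ for all $n,n'$. Then some 1-smooth function $h$ has $\nabla h(x_n)=e_n$ for every $n$.*

Appendix A contains the full proofs.

## 5 Interpreting and Applying the Results

**Discussion on the impact of coverage.** If $w\ge R\ge2$, then $R/2\le\Phi\le R$. So (1) has the right order for unrestricted masks. For greedy pruning with one full client among $10^4$, however, (1) has coefficient $30{,}000$, whereas $\Lambda\le K<10.3$. The minimum coverage index alone also fails to rank patterns. A pattern with $\Gamma\asymp\sqrt N$ can have $\Lambda\asymp\sqrt N$, while every nested pattern with $\Gamma=1$ has $\Lambda=O((\log\log N)^2)$.

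**Discussion for the non-IID case.** Differences between the clients' data need not vary smoothly with their masks. Chaining does not apply to them, and Theorem 3(b) shows that their coefficient has order $K$. For nested masks, coverage therefore matters more for data heterogeneity than for model reduction noise. Higher coverage also reduces the stochastic term of Theorem 1.

**Discussion on the model norm.** As noted in [12], bounds such as (1) depend on the norms of the iterates. If $F$ is $\mu$-strongly convex with minimizer $\theta^*$, then $B\le\|\theta^*\|+X/\mu$. When $\sqrt\Lambda\,\ell\delta<\mu$ and $\eta\asymp Q^{-1/2}$, Theorem 1 then gives
$$\limsup_{Q\to\infty}X\le\frac{\sqrt\Lambda\,\ell\delta\|\theta^*\|+\sqrt K\zeta}{1-\sqrt\Lambda\,\ell\delta/\mu}.$$

**Applying the findings to mask design.** Balancing $\delta$ against $\Gamma_{\min}$ is left open in [1]. Theorem 4 shows that, for worst-case reduction error and fixed $\beta$, greedy pruning is within a factor $O(\log\log R)$ of the best balance. In the example for Theorem 4(b), the new design keeps $\delta$ unchanged and raises the coverage to at least $N/3$. Bound (1) suggests a gain of order $\sqrt R$ in gradient norm, but the actual gain has order $\log\log R$.

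## 6 An Exact Comparison of Two Designs

We evaluate two ten-client designs from the experiments in [1]. Each has four full clients and six clients that drop a quarter of the model. In the greedy design, all six drop the same quarter. In the spread design, three pairs of clients drop three different quarters.

| Design and its code in [1] | $\Gamma_{\min}$ | Width | Coefficient in (1) | Exact $\Lambda$ |
|---|---|---|---|---|
| Greedy, 1111444444 | 4 | 1 | 7.5 | $9/25=0.36$ |
| Spread, 1111223344 | 8 | 3 | 3.75 | $3/8=0.375$ |

To verify these values, note that full clients have $e_n=0$ and that clients with equal masks have equal vectors. In the greedy design, only the block $E_{[N]}$ contributes, and the largest value is $(6/10)^2$.

In the spread design, let $f_1,f_2,f_3$ be the vectors of the three pairs, and let block $k$ be the one dropped by pair $k$. By Cauchy–Schwarz, the value is
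$$\frac1{25}\Big\|\sum_jf_{j,[N]}\Big\|^2+\frac1{16}\sum_k\Big\|\sum_{j\ne k}f_{j,k}\Big\|^2\le\frac18\sum_j\|f_j\|^2\le\frac38.$$
Equality holds for unit weights and $f_j=2^{-1/2}\sum_{k\ne j}u_k$, where $u_k$ is a unit vector in block $k$. Thus doubling the coverage slightly increases the worst-case gap in this example, even at equal $\delta$.

**Limitations.** Our results concern worst-case losses and this aggregation rule. They are compatible with the gains on particular datasets reported in [1], and we ran no experiments. Theorem 4 compares reduction error at a common model, without stochastic noise or data heterogeneity. The absolute constants are not optimized, and at practical sizes $\Lambda\le K$ is the better of the bounds in Theorem 2(a).

## 7 Conclusion

We determined how parameter coverage affects the optimality gap of heterogeneous FL. A semidefinite program gives the exact coefficient, and the coverage width determines its worst-case growth. The growth is linear in $N/\Gamma_{\min}$ for unrestricted masks and squared doubly logarithmic for nested masks. As a consequence, greedy pruning is nearly optimal for worst-case reduction error whenever clients hold a constant fraction of the model.

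## A Proof of Theorems

### A.1 Proofs of the lemmas

**Proof of Lemma 1.** Jensen's inequality gives
$$|(\mathcal Af)^{(i)}|^2\le\frac1{|\mathcal N^{(i)}|}\sum_{n\in\mathcal N^{(i)}}|f_n^{(i)}|^2\le\sum_n\frac{|f_n^{(i)}|^2}{\tau_n}.$$
Summing over $i$ proves the first claim.

Let $\nu(t)=|\{n:\tau_n\le t\}|$, which vanishes for $t<\Gamma$. Within a chain, the union of the sets of size at most $t$ has size at most $t$. By Dilworth's theorem, $\nu(t)\le\min\{N,wt\}=\min\{N,\bar wt\}$ for $t\ge\Gamma$. Hence
$$\sum_n\frac1{\tau_n}=\int_\Gamma^\infty\frac{\nu(t)}{t^2}\,dt\le\int_\Gamma^{N/\bar w}\frac{\bar w}t\,dt+\int_{N/\bar w}^\infty\frac N{t^2}\,dt=K.$$
Likewise, $\sum_n\tau_n^{-2}=\int_\Gamma^\infty2\nu(t)t^{-3}\,dt\le2\bar w/\Gamma$.

If the distinct values of the $f_n$ are $y_1,\dots,y_M$, then $|(\mathcal Af)^{(i)}|^2\le\max_j|y_j^{(i)}|^2\le\sum_j|y_j^{(i)}|^2$. Summing over $i$ proves the last claim. ∎

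The lemma applies equally to configurations, after choosing an orthonormal basis in each $E_C$.

**Proof of Lemma 2.** Partition $\mathcal C$ into $w$ chains, some of which may be empty. Let $p_n^{(j)}$ be the total weight of the sets $C$ in chain $j$ with $\mathbf 1_C(n)=0$. These sets form an initial segment of the chain. Therefore chain $j$ contributes exactly $|p_n^{(j)}-p_{n'}^{(j)}|$ to $\rho_a(n,n')^2$. ∎

**Proof of Lemma 3.** Corollary 1 of [18] states that finitely many triples $(x_n,g_n,f_n)$ are the points, gradients and values of a convex $L'$-smooth function if and only if
$$f_n-f_{n'}-\langle g_{n'},x_n-x_{n'}\rangle\ge\frac1{2L'}\|g_n-g_{n'}\|^2\quad\text{for all }n,n'.$$
Take $L'=2$, $f_n=\frac12\|x_n\|^2$ and $g_n=x_n+e_n$. By orthogonality, the left side is $\frac12\|x_n-x_{n'}\|^2$ and the right side is $\frac14(\|x_n-x_{n'}\|^2+\|e_n-e_{n'}\|^2)$. So the condition holds.

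Let $H$ be the interpolant and put $h=H-\frac12\|\cdot\|^2$. Co-coercivity gives $\|\nabla H(x)-\nabla H(y)\|^2\le2\langle\nabla H(x)-\nabla H(y),x-y\rangle$. This is equivalent to $\|\nabla h(x)-\nabla h(y)\|\le\|x-y\|$. ∎

### A.2 Proof of Theorem 1

Let $\mathbb E_q$ condition on the history up to and including the choice of masks in round $q$. Write $|Y|_q=(\mathbb E_q\|Y\|^2)^{1/2}$. All second moments below are finite, by induction over the steps. Put
$$x_n=\theta_q\odot m_{q,n},\qquad S_q=\|\nabla F(\theta_q)\|+L\delta\|\theta_q\|+\zeta+\sigma.$$
Since $\varepsilon<1\le K$, we have $L\eta\le1/2$.

**Local drift.** Let $D_n=\max_{t\le T}|\theta_{q,n,t}-x_n|_q$. Assumptions 1–4 give $|g_{q,n,t}|_q\le S_q+LD_n$. Thus $D_n\le\eta(S_q+LD_n)$, and so $D_n\le2\eta S_q$.

**Global update.** Since $\mathcal A((x_n)_n)=\theta_q$, we can write $\theta_{q+1}=\theta_q-\eta(U_q+W_q)$, where
$$U_q=\mathcal A\Big(\Big(\frac1T\sum_{t<T}\nabla F_n(\theta_{q,n,t})\Big)_n\Big)$$
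and $W_q$ is the same average of the gradient errors. Errors from different clients or steps are uncorrelated. Lemma 1 therefore gives
$$\mathbb E_qW_q=0,\qquad |W_q|_q^2\le\frac{\sigma^2}T\sum_n\tau_n^{-2}\le\frac{2\bar w\sigma^2}{\Gamma T}.$$

**Bias.** Define
$$e_n=\nabla F(x_n)-\nabla F(\theta_q)-c(x_n-\theta_q),\qquad f_n=\frac1T\sum_{t<T}\big(\nabla F_n(\theta_{q,n,t})-\nabla F(x_n)\big).$$
Because $\mathcal A((x_n-\theta_q)_n)=0$, we have $U_q-\nabla F(\theta_q)=\mathcal Ae+\mathcal Af$.

Take the weights $a_C=\ell^2\sum_{i:\mathcal N_q^{(i)}=C}|\theta_q^{(i)}|^2$. By Assumptions 1 and 2, $(a,e)$ is a configuration of radius at most $\ell\delta\|\theta_q\|$. Also, $|f_n|_q\le\zeta+LD_n$. The definition of $\Lambda$ and Lemma 1 give
$$|U_q-\nabla F(\theta_q)|_q\le\sqrt\Lambda\,\ell\delta\|\theta_q\|+\sqrt K\zeta+\varepsilon S_q. \tag{2}$$

**Combining the bounds.** Use smoothness, the identity $-2\langle x,y\rangle=\|x-y\|^2-\|x\|^2-\|y\|^2$, and $L\eta\le1/2$:
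$$\begin{aligned}\mathbb E_qF(\theta_{q+1})&\le F(\theta_q)-\eta\,\mathbb E_q\langle\nabla F(\theta_q),U_q\rangle+L\eta^2\big(|U_q|_q^2+|W_q|_q^2\big)\\&\le F(\theta_q)-\frac\eta2\|\nabla F(\theta_q)\|^2+\frac\eta2|U_q-\nabla F(\theta_q)|_q^2+L\eta^2|W_q|_q^2.\end{aligned}$$
Take expectations, sum over $q$, and apply Minkowski's inequality to (2). This yields
$$X^2\le\frac{2\Delta}{\eta Q}+\frac{4L\eta\bar w\sigma^2}{\Gamma T}+\Big(\sqrt\Lambda\,\ell\delta B+\sqrt K\zeta+\varepsilon(X+L\delta B+\zeta+\sigma)\Big)^2.$$
Taking square roots and subtracting $\varepsilon X$ proves the theorem. ∎

### A.3 Proof of Theorem 2(a)

Fix a configuration of radius at most one. Since $\|e_n\|\le1$, Lemma 1 gives $\|\mathcal Ae\|\le\sqrt K$.

Let $Z_0=\{0\}$. For $k\ge1$, let $Z_k$ be a maximal subset of $\{0,\dots,N\}$ whose pairwise $\rho_a$-distances exceed $2^{-k}$. For each $k\ge0$, every index is within $2^{-k}$ of $Z_k$. By Lemma 2, $Z_k$ corresponds to a $4^{-k}$-separated subset of the unit $\ell_1$ ball in $\mathbb R^w$. Comparing volumes gives
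$$|Z_k|\le(1+2\cdot4^k)^w\le2^{2(k+1)w}.$$

Fix $J\ge1$ and a rule for breaking ties. Let $\pi_J(n)$ be the nearest point of $Z_J$ to $n$, and let $\pi_{k-1}(n)$ be the nearest point of $Z_{k-1}$ to $\pi_k(n)$. Then
$$e_n=\sum_{k=1}^J\big(e_{\pi_k(n)}-e_{\pi_{k-1}(n)}\big)+\big(e_n-e_{\pi_J(n)}\big).$$
The $k$th increment has norm at most $2^{1-k}$ and takes at most $|Z_k|$ values as $n$ varies. The remainder has norm at most $2^{-J}$. Applying Lemma 1 to each term gives
$$\|\mathcal Ae\|\le4\sum_{k=1}^J2^{(k+1)(w-1)}+2^{-J}\sqrt K. \tag{3}$$

Put $z=K^{1/(2w)}\ge1$.

- If $z\ge4$, choose $J$ with $2^{J+1}\le z<2^{J+2}$. For $w\ge2$, the right side of (3) is at most $8z^{w-1}+4z^{w-1}$. For $w=1$, it is at most $4J+4\le2\log_2K$.
- If $z<4$, use $\|\mathcal Ae\|\le\sqrt K=z^w\le4z^{w-1}$. For $w=1$, concavity of the logarithm on $[1,4]$ also gives $z\le1+2\log_2z=1+\log_2K$.

Since $z^{2(w-1)}=K^{1-1/w}$, all the claims follow. ∎

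### A.4 Proof of Theorem 2(b)

**Client groups.** Put
$$v=\min\{w,\lfloor R/2\rfloor\},\qquad s=\lfloor\log_2(R/v)\rfloor\ge1,\qquad M=vs.$$
If $v=w$, then $K\le w(1+(s+1)\ln2)\le3M$. If $v<w$, then $R<4v$, so $s=1$ and $K\le4v$. In both cases,
$$K\le4M. \tag{4}$$

Choose $v$ chains $C_{j,1}\subset\dots\subset C_{j,s}$ on disjoint sets of clients, with $|C_{j,k}|=2^{k-1}\Gamma$. They use $v2^{s-1}\Gamma\le N/2$ clients. Call the other clients *spare*. With $C_{j,0}=\emptyset$, let $G_{j,k}=C_{j,k}\setminus C_{j,k-1}$. Then $|G_{j,k}|\ge|C_{j,k}|/2$.

Every configuration below has total weight one, and hence radius at most one. Weights that are not specified are zero.

**The case $v\ge2$.** Put $r=vM^{-1/v}/6$. An $\ell_1$ ball of radius $r$ in $\mathbb R^v$ has volume $(2r)^v/v!\le(6r/v)^v=1/M$. We can therefore pick, one at a time, $M$ points of $[0,1]^v$ at pairwise $\ell_1$ distance at least $r$. Label them $y_{j,k}$ so that, for each $j$, the coordinate $y_{j,k}^{(j)}$ is nondecreasing in $k$.

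Put $p_0=0$, and put $p_n=(4,\dots,4)$ for spare clients. For $n\in G_{j,k}$, put
$$p_n^{(j)}=y_{j,k}^{(j)}-y_{j,1}^{(j)}\in[0,1],\qquad p_n^{(i)}=2+y_{j,k}^{(i)}\in[2,3]\quad(i\ne j).$$
In every coordinate, the positions of two groups differ by at least as much as their points $y$ do. So distinct groups are at distance at least $r$. Each group is also at distance at least $v\ge r$ from the spare clients, and at least $2(v-1)\ge r$ from $p_0$.

For each $j$, list all clients in nondecreasing order of $p_n^{(j)}$, beginning with $G_{j,1},\dots,G_{j,s}$. Let $\mathcal C$ consist of the initial segments of these $v$ lists that have length at least $\Gamma$. This pattern has width at most $v$ and minimum coverage index $\Gamma$. It contains $[N]$ and every $C_{j,k}$.

In list $j$, give the segment of length $t<N$ a weight equal to $1/(4v)$ times the increase of $p^{(j)}$ from the $t$th client to the next. If a set occurs in several lists, add its weights. In each list, $p^{(j)}$ is zero on the first $\Gamma$ clients and ends at $4$. Hence the total weight is one, and
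$$\rho_a(n,n')^2=\frac{\|p_n-p_{n'}\|_1}{4v}\qquad(0\le n,n'\le N).$$

Let $u_{j,k}$ be a unit vector in $E_{C_{j,k}}$, and let $\alpha^2=r/(8v)$. Set $e_n=\alpha u_{j,k}$ for $n\in G_{j,k}$, and $e_n=0$ otherwise. Whenever $e_n\ne e_{n'}$,
$$\|e_n-e_{n'}\|^2\le2\alpha^2=\frac r{4v}\le\rho_a(n,n')^2.$$
So this is a configuration. Each block $E_{C_{j,k}}$ contributes at least $\alpha^2/4$, and the value is at least $M^{1-1/v}/192$.

If $v=w$, then (4) gives $\Phi\le4M^{1-1/v}$. If $v<w$, then $M=v$ and $\Phi\le4v\le8M^{1-1/v}$. In both cases the value is at least $\Phi/1536$.

**The case $v=1$.** Drop the index $j$ and take $\mathcal C=\{C_1,\dots,C_s,[N]\}$. We use two configurations.

For the first, put $a_{C_1}=1$. Let $e_n=0$ on $C_1$, and let all other clients share one unit vector in $E_{[N]}$. The value is $(1-1/R)^2\ge1/4$. This suffices if $w\ge2$, because then $\Phi\le R<4$.

For the second, put $a_{C_k}=1/s$ for $1\le k\le s$. Clients in $G_k$ and $G_l$ are then at distance $\sqrt{|k-l|/s}$. Take $E_{C_i}=\mathbb R$ and $E_{[N]}=\{0\}$. Define $y_k\in\mathbb R^s$ by
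$$y_k^{(i)}=\frac{\ln i-\ln(1+|i-k|)}{\sqrt s}\qquad(1\le i,k\le s).$$
Then $y_1=0$, and we also put $y_0=0$.

Let $k,l\ge1$, $b=|k-l|$ and $t=\min\{|i-k|,|i-l|\}$. Then $\sqrt s\,|y_k^{(i)}-y_l^{(i)}|\le\ln(1+b/(1+t))$. Each value of $t$ occurs for at most four indices $i$, so
$$\|y_k-y_l\|^2\le\frac4s\int_0^\infty\ln^2\Big(1+\frac bx\Big)dx=\frac{4\pi^2b}{3s}\le\frac{16|k-l|}s. \tag{5}$$
The final bound also holds when $k=0$ or $l=0$, since $y_0=y_1$.

Set $e_n=(2y_k-y_{k-1})/12$ on $G_k$, and give the spare clients the vector of $G_s$. By (5), the vectors of $G_k$ and $G_l$ differ by at most $\sqrt{|k-l|/s}$. The group $G_1$ has vector zero and is at distance zero from the index $0$. The spare clients are at least as far from each group as $G_s$ is. So this is a configuration.

For $k\ge2$ we have $|G_k|=|C_{k-1}|$. By induction, the mean of $e_n$ over $C_k$ is $y_k/12$. Cauchy–Schwarz and $s!\ge s^{s/2}$ give
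$$\|\mathcal Ae\|^2=\frac1{144s}\sum_{k=1}^s\ln^2k\ge\frac1{144}\Big(\frac{\ln s!}s\Big)^2\ge\Big(\frac{\ln s}{24}\Big)^2. \tag{6}$$
For $w=1$, (4) gives $\sqrt\Phi\le3+\log_2s\le41\max\{\frac12,\frac{\ln s}{24}\}$. One of the two configurations therefore has value at least $\Phi/1681$. ∎

### A.5 Proof of Theorem 3

**Choice of weights for (a).** Take a configuration of radius at most one and value greater than $\lambda$. Scale it down slightly, and then increase every weight by a small amount. We may thus assume that all weights are positive, the radius is less than one, and the value still exceeds $\lambda$.

The weight $a_{[N]}$ does not affect $\rho_a$. For small $\delta$, we can therefore raise it until $\sum_Ca_C=\delta^{-2}$. For the configurations of A.4, the total weight before this last step can be kept below one, so every $\delta\in(0,1)$ is possible.

**The model and the loss.** For each $C$, create a block of $d_C>\dim E_C$ parameters, held by exactly the clients in $C$. Let $\theta_0$ equal $\sqrt{a_C/d_C}$ on this block, and embed $E_C$ isometrically in the zero-sum vectors of the block. If $\mathcal C$ is a chain, choose the $d_C$ so that $a_C/d_C$ strictly increases with $|C|$. The masks are then those of greedy pruning throughout a neighborhood of $\theta_0$.

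Put $x_0=\theta_0$ and $x_n=\theta_0\odot m_n$. Then $\|x_n-x_{n'}\|=\rho_a(n,n')$, and every $e_n$ is orthogonal to every $x_{n'}$. Let $h$ be given by Lemma 3. With $c=(L+\mu)/2$, define
$$F(x)=\frac c2\|x-\theta_0\|^2+\ell h(x)-\ell\langle\mathcal Ae,x\rangle.$$
Since $c-\ell=\mu$ and $c+\ell=L$, this function is $\mu$-strongly convex and $L$-smooth. Moreover,
$$\mathcal A\big((\nabla F(x_n))_n\big)=0,\qquad \nabla F(\theta_0)=-\ell\,\mathcal Ae. \tag{7}$$
Because $\delta\|\theta_0\|=1$, both Assumption 2 and the claimed gradient bound hold strictly at $\theta_0$. They therefore hold on a closed ball around $\theta_0$ that excludes the origin.

**The iterates stay in this ball.** Let $\Psi$ be the map defined by one round, and let
$$\|x\|_*^2=\sum_i|\mathcal N^{(i)}|\,|x^{(i)}|^2=\sum_n\|x\odot m_n\|^2.$$
Jensen's inequality gives $\|\mathcal Af\|_*^2\le\sum_n\|f_n\|^2$. Each client runs gradient descent on the restriction of $F$ to a coordinate subspace. For $\gamma\le1/L$, its local map is $(1-\gamma\mu)$-Lipschitz. Hence $\Psi$ is a $(1-\gamma\mu)$-contraction in $\|\cdot\|_*$, and it has a globally attracting fixed point.

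For fixed $T$, client $n$ ends the first round at $x_n-\gamma T\,m_n\odot\nabla F(x_n)+O(\gamma^2)$. By (7), $\Psi(\theta_0)-\theta_0=O(\gamma^2)$. Therefore
$$\sup_q\|\theta_q-\theta_0\|_*\le\frac{\|\Psi(\theta_0)-\theta_0\|_*}{\gamma\mu}=O(\gamma).$$
This proves (a).

**Part (b).** Use the sets of A.4, with one parameter for each $C_{j,k}$ and one for $[N]$. Let $\theta_0$ be the unit vector of the parameter for $[N]$, so that no mask changes $\theta_0$. For $n\in G_{j,k}$, let $u_n$ be the unit vector of the parameter for $C_{j,k}$. For spare clients, let $u_n=0$. Define
$$b_n=\frac\zeta2\Big(u_n-\frac1N\sum_{n'}u_{n'}\Big),\qquad F_n(x)=\frac L2\|x-\theta_0\|^2+\langle b_n-\mathcal Ab,x\rangle.$$
The $b_n$ sum to zero and have norm at most $\zeta$, so Assumption 4 holds.

After $T$ local steps, client $n$ has moved by a multiple of $m_n\odot(b_n-\mathcal Ab)$, and the multiple is the same for all clients. These displacements aggregate to zero. Thus $\theta_q=\theta_0$ and $\nabla F(\theta_q)=-\mathcal Ab$ for all $q$. The entry of $\mathcal Ab$ for $C_{j,k}$ is
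$$\frac\zeta2\cdot\frac{|G_{j,k}|}{|C_{j,k}|}\Big(1-\frac{|C_{j,k}|}N\Big)\ge\frac\zeta8.$$
By (4), $\|\mathcal Ab\|^2\ge M\zeta^2/64\ge K\zeta^2/256$. ∎

### A.6 Proof of Theorem 4

Order the clients so that $k_1\ge\dots\ge k_N$. The covering sets of greedy pruning are then initial segments of $[N]$. The numbers $r_n=\|\theta-\theta\odot m_n^{\rm gr}\|$ are nondecreasing, and so are the $\tau_n$. Let $\bar r$ be the mean of the $r_n$.

**Upper bounds for greedy pruning.** Fix a 1-smooth $h$, and put $e_n=\nabla h(\theta\odot m_n^{\rm gr})-\nabla h(\theta)$. With the squared block norms of $\theta$ as weights, this is a configuration, and $\|e_n\|\le r_n$.

The mean of $r_n$ over any initial segment is at most $\bar r$. Omitting clients with $r_n=0$, for which $e_n=0$, Cauchy–Schwarz gives
$$|(\mathcal Ae)^{(i)}|^2\le\bar r\sum_n\frac{|e_n^{(i)}|^2}{r_n\tau_n}.$$
Sum over $i$, and apply Chebyshev's sum inequality and Lemma 1:
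$$\|\mathcal Ae\|^2\le\bar r\sum_n\frac{r_n}{\tau_n}\le\bar r^2\sum_n\frac1{\tau_n}\le K\bar r^2.$$

For the second bound, let $n_0=\lceil N/2\rceil$, so that $r_{n_0}\le2\bar r$. Put $e'_n=e_{\min\{n,n_0\}}$, and set to zero the weights of all sets containing $n_0$. This gives a configuration of radius $r_{n_0}$. By Theorem 2(a), $\|\mathcal Ae'\|\le2\bar r(1+2\log_2K)$.

The difference $e_n-e'_n$ vanishes for $n\le n_0$. For $n>n_0$, it has norm at most $r_n$, and every covering set containing $n$ has more than $N/2$ elements. The triangle inequality gives $\|\mathcal A(e-e')\|\le\frac2N\sum_nr_n=2\bar r$. Altogether,
$$\operatorname{Gap}(\theta,m^{\rm gr})\le\bar r\,\min\{\sqrt K,\ 4+4\log_2K\}. \tag{8}$$

**Lower bound for every design.** Let $m$ have the same capacities, and put $r'_n=\|\theta-\theta\odot m_n\|\ge r_n$. Its covering sets satisfy
$$\sum_i\sum_{n\in\mathcal N^{(i)}}r'_n=\sum_nk_nr'_n\ge\beta dN\bar r.$$
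So for some $i$, the mean of $r'_n$ over $\mathcal N^{(i)}$ is at least $\beta\bar r$.

Let $u_i$ be the $i$th basis vector. Prescribe the gradient $0$ at $\theta$, and the gradient $r'_nu_i$ at $\theta\odot m_n$ for $n\in\mathcal N^{(i)}$. All these points have the same $i$th coordinate, and the prescription is 1-Lipschitz by the triangle inequality. Lemma 3 gives a function $h$ that shows $\operatorname{Gap}(\theta,m)\ge\beta\bar r$. Together with (8), this proves (a).

**Part (b).** Use the second configuration of A.4 for $w=1$, where $s=\lfloor\log_2R\rfloor\ge2$. Choose $d\ge\max\{4s,\,2s/(1-\beta)\}$, and let every entry of $\theta$ equal $(2s)^{-1/2}$. Assign two parameters to each $C_k$ and the rest to $[N]$. Each client drops at most $2s$ parameters, so it keeps at least $\beta d$. The masks are nested and all magnitudes are equal, so they are the greedy masks after relabeling the parameters.

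Each block for $C_k$ has weight $1/s$. Embed $E_{C_k}$ along the direction $(1,-1)$ in that block. Lemma 3 and (6) give $\operatorname{Gap}(\theta,m^{\rm gr})\ge(\ln s)/24$.

Now let every client drop the same number of parameters as before. Odd clients drop them from the first $2s$ coordinates, and even clients drop them from the next $2s$. In this design $m$, every parameter is covered at least $\lfloor N/2\rfloor\ge N/3$ times, and every local model is within distance one of $\theta$. Lemma 1 gives $\operatorname{Gap}(\theta,m)\le\sqrt3$, and this gap is positive by (a). Since $24\sqrt3<42$, part (b) follows. ∎
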